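# HOW WIDE MUST A RESERVOIR BE? WIDTH AND SAMPLING COST IN ECHO-STATE MODEL SPACES

Claude

*Autonomous unpublished manuscript*

## Abstract

A time series can be represented by the ridge readout that forecasts it from a fixed random reservoir. At fixed width and small input scale $\lambda$, two processes that first differ at order $2k+2$ need trajectories of length $\lambda^{-4k}$ before their readouts separate. We determine how much of this cost width removes, for Haar orthogonal $\tanh$ reservoirs of any spectral radius $\rho<1$ driven by bounded, non-degenerate moving averages. As the width $n$ grows, the exponent of the cost descends an explicit staircase. With $\ell=\log\lambda/\log\rho$, it reaches zero at $n\sim 2^k\ell^{2k-1}/(2k-1)!$ and no earlier. For $k\ge2$ a quadratic rule succeeds at a much smaller width, by reading the difference from the fluctuations of the readout while the class means are still unresolved. Both results follow from a sharp description of when the Volterra coefficients of each degree fill the state space.

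## 1 Introduction

Model-space methods replace each sequence by a model fitted to it and then classify the models (Chen et al., 2014). With an echo-state network (Jaeger, 2001), the fitted model is a linear readout of a recurrent network shared by all sequences. Anonymous (2027) analysed what this readout retains. A difference of order $2k+2$ enters it at order $\lambda^{2k+1}$, against a sampling noise of order $\lambda/\sqrt L$ at length $L$. Detection therefore needs $L\asymp\lambda^{-4k}$, and no classifier of bounded complexity improves on linear discriminant analysis (LDA).

That analysis holds the width fixed, so the width appears only in a constant. Yet its authors compute values of this constant ranging from below $10^{-3}$ to above $10^{26}$. They observe that it grows roughly like $\rho^{-2n}$, and that the law fails beyond a crossover scale. Evidently units can be exchanged for observations. We ask at what rate: **how wide must a random reservoir be before a weak drive no longer forces long trajectories?**

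The answer is polylogarithmic in $1/\lambda$, with a power and a constant set by the order of the difference. The state is a sum of monomials in the past inputs, each carried by a vector in $\mathbb R^n$. A linear functional can cancel the $n$ strongest monomials, up to a factor $1+o(1)$ in their number, and no more. The strongest survivor sets the noise. The difficulty is that all these vectors are polynomials of growing degree in one random matrix, and both halves of this statement need quantitative bounds on their conditioning.

**Contributions.**

- *The cost at growing width* (§3). We find the exponent of the sampling cost, with matching upper and lower bounds, for every order and spectral radius (Theorem 1).
- *Filling the state space* (§3). We locate, with the sharp constant, the depth at which the Volterra coefficients of a given degree span the state space (Proposition 2).
- *The noise as a signal* (§4). From sixth order on, the optimality of LDA breaks down at polylogarithmic width. A quadratic rule is then consistent however slowly the length grows (Theorem 3).

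## 2 The representation and its sampling cost

The state and the next-step readout of a scalar sequence are

$$h_t=\tanh(\rho Qh_{t-1}+\lambda wx_t),\qquad \hat W=\hat M(\hat\Sigma+\gamma I)^{-1}. \tag{1}$$

Here $h_0=0$, and $\hat M$ and $\hat\Sigma$ are the averages of $x_{t+1}h_t^\top$ and $h_th_t^\top$ over $L$ consecutive times.

**Assumption 1 (Reservoir).** *The radius $\rho\in(0,1)$ and the ridge $\gamma>0$ are fixed. The matrix $Q$ is Haar distributed on $O(n)$, and $w\sim\mathcal N(0,I_n)$ is independent of it. With $\ell:=\log\lambda/\log\rho$, we let $\lambda\to0$ and $n\to\infty$ with $\log n=o(\ell)$.*

Thus $\rho^\ell=\lambda$, and fixed powers of $n$ and $\ell$ are $\lambda^{o(1)}$. The results also hold with $w$ normalized to unit length. This multiplies $\ell$ by $1+o(1)$, and the reservoir events used in the proofs do not involve $\lambda$.

A *monomial* is a multiset of lags $\alpha=(j_1\le\dots\le j_a)$ with $j_1\ge0$ and odd *degree* $|\alpha|=a$. Its *age* is $j_1$, its *depth* is $j_a$, and $x_t^\alpha:=\prod_i x_{t-j_i}$. The symbol $\Delta$ denotes a difference between the two classes.

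**Assumption 2 (Classes).** *Each class is a finite moving average $x_t=\sum_j\vartheta_je_{t-j}$ of iid, centred, bounded innovations, with strictly positive spectral density. The classes share all joint moments of order at most $2k$, where $k\ge1$. With $D:=2k+1$, the witness $c_\alpha:=\Delta\mathbb E[x_{t+1}x_t^\alpha]$ is non-zero for some $\alpha$ of degree $D$.*

By the moment–cumulant formula, each witness is a difference of joint cumulants. Only finitely many are therefore non-zero. The lower bound needs one more condition.

**Assumption 3 (Non-degeneracy).** *If $k\ge2$, the innovations of the first class take at least $2k+1$ values.*

As an example, take the filter $(1,\frac12)$ and its time reversal. For $k=1$ the innovations may be random signs. For any $k$ they may follow an equal mixture of the Gauss–Hermite laws on $k+1$ and on $2k+1$ points.

Fix the reservoir. Under class $y$ the readout converges to $\bar W_y=M_y(\Sigma_y+\gamma I)^{-1}$, where $M_y$ and $\Sigma_y$ are the stationary moments. Moreover $\sqrt L(\hat W-\bar W_y)$ is asymptotically normal, with a covariance that we call $V_y$ (Anonymous, 2027, Proposition A.1 and Lemma D.1). The *separation per unit length* and the *sampling cost* are

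$$S:=\sup_{v}\frac{(\Delta\bar W\,v)^2}{\frac12v^\top(V_1+V_2)v},\qquad L_\star:=1+\frac1S. \tag{2}$$

The product $LS$ is the squared Mahalanobis distance between the class means studied in that paper.

## 3 Width and sampling cost

Consider first the two lowest degrees. The linear term at lag $j$ has size $\lambda\rho^j$. Cancelling $n$ of them leaves a noise $\lambda\rho^n$, which falls to the cubic level $\lambda^3$ at $n=2\ell$. A cubic term has size at most $\lambda^3\rho^{j_3+j_2-j_1}$ (Anonymous, 2027, Proposition E.3), and about $J^3/12$ of them have exponent at most $J$. Lowering the noise from $\lambda^3$ to $\lambda^5$ should thus take $(2\ell)^3/12$ units.

For odd $d$, define

$$J_d:=\big(2^{(d-1)/2}\,d!\;n\big)^{1/d},\qquad n_d:=\frac{2^{(d+1)/2}}{d!}\,\ell^{\,d}, \tag{3}$$

so that $J_d=2\ell$ exactly when $n=n_d$.

**Theorem 1 (Sampling cost at growing width).** *Let Assumptions 1–3 hold.*

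(a) Exponent. *With $o(1)$ tending to zero in probability over the reservoir,*

$$L_\star=\lambda^{o(1)}\max\Big\{1,\ \max_{0\le j<k}\ \lambda^{-4(k-j)}\rho^{\,2J_{2j+1}}\Big\}. \tag{4}$$

*In particular, $L_\star=\lambda^{o(1)}$ if and only if $\liminf n/n_{2k-1}\ge1$.*

(b) Attainment. *If $L$ exceeds the maximum in (4) by a factor $\lambda^{-\varepsilon}$ with $\varepsilon>0$ fixed, then some linear rule on $\hat W$, built from the reservoir and the class laws, has test error tending to zero in probability.*

Proof in Appendix D.

For $n=o(\ell)$, formula (4) returns the fixed-width cost $\lambda^{-4k}$. The exponent then drops by four on each of the scales $\ell,\ell^3,\dots,\ell^{2k-1}$ and is constant between them (Table 1). The first drop proves the rate $\rho^{-2n}$ in the regime $n\asymp\ell$, and it places the crossover at $\lambda=\rho^{(1/2+o(1))n}$.

Table 1: The limit of $\log L_\star/\log(1/\lambda)$, with $c>0$ fixed.

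| Width | Order four | Order six | Order eight |
|---|---|---|---|
| $n=c\ell$, $c\le2$ | $4-2c$ | $8-2c$ | $12-2c$ |
| $2\ell\le n\ll\ell^3$ | $0$ | $4$ | $8$ |
| $n=c\ell^3$, $c\le\frac23$ | $0$ | $4-2(12c)^{1/3}$ | $8-2(12c)^{1/3}$ |
| $\frac23\ell^3\le n\ll\ell^5$ | $0$ | $0$ | $4$ |
| $n=c\ell^5$, $c\le\frac1{15}$ | $0$ | $0$ | $4-2(480c)^{1/5}$ |

Behind the theorem is the expansion of the stationary state (Lemma A.1),

$$h_t=\sum_\alpha\lambda^{|\alpha|}\rho^{\omega(\alpha)}G_\alpha\,x_t^\alpha,\qquad \omega(\alpha):=j_1+2(j_2-j_1)+(j_3-j_2)+2(j_4-j_3)+\cdots. \tag{5}$$

The vectors $G_\alpha$ do not depend on $\lambda$. We call $\omega$ the *attenuation*. There are $(1+o(1))n$ monomials of degree $d$ with attenuation at most $J_d$. The next result says that this dimension count is exact.

**Proposition 2 (Filling the state space).** *Fix an odd $d$, $\varepsilon\in(0,1)$ and $\Lambda\ge1$. Put $J=J_d$ and $K=\lceil\log^2n\rceil$. Each of the following holds with probability tending to one as $n\to\infty$.*

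(a) Below the threshold. *Fix a monomial $\alpha$ of degree greater than $d$. There is a vector $v$ with $\|v\|\le n^C$, for a constant $C$, such that*

- *$\langle v,G_\beta\rangle=0$ if $|\beta|<d$ and $\beta$ has depth at most $\Lambda J$;*
- *$\langle v,G_\beta\rangle=0$ if $|\beta|=d$ and $\omega(\beta)\le(1-\varepsilon)J$;*
- *$|\langle v,G_\beta\rangle-\mathbf 1\{\beta=\alpha\}|\le\rho^K$ if $|\beta|=|\alpha|$ and $\beta$ has depth at most $K$.*

(b) Above the threshold. *Let $T=\lfloor(1+\varepsilon)J\rfloor$. Let $\mathcal J$ consist of the monomials of degree $d$ with attenuation at most $T$ and those of lower degree with depth at most $T+1$. Every unit vector $u$ satisfies $\max_{\beta\in\mathcal J}|\langle u,G_\beta\rangle|\ge\exp(-J^{2/3})$.*

Proof in Appendix C.

## 4 The noise as a signal

At fixed width and $k\ge2$, the leading noise of the readout is linear and has the same covariance in both classes. This is why LDA is optimal there. A wider reservoir exposes statistics of higher degree, and the variance of a statistic involves moments of twice its order. The difference can therefore reach the covariance of the readout before it can be resolved in the mean.

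**Theorem 3 (A quadratic rule at smaller width).** *Let Assumptions 1 and 2 hold with $k\ge2$, and let $d$ be the largest odd integer not exceeding $k$. Suppose that $\liminf n/n_d>1$ and that $L\to\infty$, at any rate. For every $\varepsilon>0$ there is a rule given by one convex quadratic inequality in $\hat W$ whose test error is at most $\varepsilon$, with probability tending to one over the reservoir.*

Proof in Appendix E.

At sixth order, take $n\sim3\ell$ and $L\sim1/\lambda$. Theorem 1 gives $LS=\lambda^{3+o(1)}$, so the separation of the class means tends to zero. Theorem 3 nevertheless classifies with arbitrarily small error. The error floor $\Phi(-\frac12\sqrt{LS})$, with $\Phi$ the normal distribution function, holds at fixed width for all convex and all quadratic decision regions (Anonymous, 2027, Theorem 4). It thus fails already at logarithmic width.

## 5 Related work

The closest work is Anonymous (2027), from which we take the model, the separation (2) and the graded expansion of the class difference. Its Proposition D.5 shows that the linear noise is small outside the leading Krylov directions. It deduces a lower bound on the fourth-order constant in terms of a projection of the signal, which is left unestimated. Proposition 2(a) controls such projections at every degree and part (b) supplies the converse, both with width and scale moving together.

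The sharing of a reservoir's dimensions between memory and nonlinearity goes back to Dambre et al. (2012). Ballarin et al. (2024) examine the ill-conditioning of Krylov matrices in linear reservoirs. Matsumura & Haga (2025) report a transition from linear to nonlinear processing as the drive increases. Takasu & Aoyagi (2025) observe numerically that capacities of successive degrees switch on as units are added to the readout. Eigenvalues graded by polynomial degree also occur in the flat limit of kernel matrices (Barthelmé & Usevich, 2021), where each degree has finitely many monomials. Here each degree has infinitely many, ordered by their attenuation.

Least singular values of random block Krylov matrices arise in numerical linear algebra (Peng & Vempala, 2021; Chen et al., 2025), with bounds that are exponentially small in the number of iterations. Such a loss would change the exponent in (4). Marchenko–Pastur edges are known for Gaussian block Hankel matrices (Loubaton, 2016). Lemma B.3 obtains them for orthogonal Krylov maps on any shift-invariant space of sequences, using the intrinsic freeness theorem of Bandeira et al. (2023). We also use the sequential conditioning technique of Bolthausen (2014), in its form for Haar matrices (Rangan et al., 2019), and the recursion coefficients of Killip & Nenciu (2004).

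## 6 Limitations

Theorem 1 determines an exponent. It ignores factors $\lambda^{o(1)}$, including powers of $n$, which matter at practical sizes. Its lower bound concerns the separation (2), and Theorem 3 shows that it cannot extend to all classifiers in general. Our rules know the class laws and use directions in which the state is very small. We do not treat state noise, finite precision, or the number of training sequences needed to learn these directions. The constants in (3) are proved for orthogonal reservoirs and scalar input only.

## 7 Conclusion

The cost $\lambda^{-4k}$ belongs to reservoirs that are narrow compared with $\log(1/\lambda)$. Further units cancel the noise one degree at a time, and clearing degree $d$ takes $n_d$ of them. Resolving the class means at no polynomial cost requires clearing every degree below $2k+1$. For the class covariances, clearing the degrees up to $k$ is enough.

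## References

T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 6, 1955.

Anonymous. What does a fitted model represent? Graded orders and sampling cost in echo-state model spaces. Submitted to ICLR, 2027.

G. Ballarin, L. Grigoryeva, and J.-P. Ortega. Memory of recurrent networks: Do we compute it right? *JMLR*, 25(243), 2024.

A. S. Bandeira, M. T. Boedihardjo, and R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.*, 234, 2023.

S. Barthelmé and K. Usevich. Spectral properties of kernel matrices in the flat limit. *SIAM J. Matrix Anal. Appl.*, 42, 2021.

E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 325, 2014.

H. Chen, P. Tiňo, A. Rodan, and X. Yao. Learning in the model space for cognitive fault diagnosis. *IEEE Trans. Neural Netw. Learn. Syst.*, 25, 2014.

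T. Chen, E. N. Epperly, R. A. Meyer, C. Musco, and A. Rao. Does block size matter in randomized block Krylov low-rank approximation? arXiv:2508.06486, 2025.

J. Dambre, D. Verstraeten, B. Schrauwen, and S. Massar. Information processing capacity of dynamical systems. *Sci. Rep.*, 2:514, 2012.

P. Diaconis and S. N. Evans. Linear functionals of eigenvalues of random matrices. *Trans. Amer. Math. Soc.*, 353, 2001.

H. Jaeger. The "echo state" approach to analysing and training recurrent neural networks. GMD Report 148, 2001.

R. Killip and I. Nenciu. Matrix models for circular ensembles. *Int. Math. Res. Not.*, 2004.

P. Loubaton. On the almost sure location of the singular values of certain Gaussian block-Hankel large random matrices. *J. Theoret. Probab.*, 29, 2016.

M. Matsumura and T. Haga. Phase transitions from linear to nonlinear information processing in neural networks. arXiv:2505.13003, 2025.

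R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields*, 166, 2016.

R. Peng and S. Vempala. Solving sparse linear systems faster than matrix multiplication. In *SODA*, 2021.

R. Ranga Rao. Relations between weak and uniform convergence of measures with applications. *Ann. Math. Statist.*, 33, 1962.

S. Rangan, P. Schniter, and A. K. Fletcher. Vector approximate message passing. *IEEE Trans. Inform. Theory*, 65, 2019.

S. Takasu and T. Aoyagi. Neuronal correlations shape the scaling behavior of memory capacity and nonlinear computational capability of reservoir recurrent neural networks. arXiv:2504.19657, 2025.

W. B. Wu. Nonlinear system theory: another look at dependence. *PNAS*, 102, 2005.

---

**Guide to the appendix.** Appendix A derives the expansion (5). Appendix B proves three random-matrix lemmas, from which Appendix C deduces Proposition 2. Appendices D and E prove Theorems 1 and 3.

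## A Notation and the Volterra expansion

All degrees are bounded by a constant. Constants $c,C>0$ depend only on fixed parameters and may change from line to line. "Whp" means with probability tending to one, and we work on the event $1\le\|w\|\le n$. A family of vectors is *well conditioned* if $\|\sum_i z_iy_i\|\ge n^{-C}\|z\|$ for all $z$. The monomial $\alpha+t$ is $\alpha$ with $t$ added to each lag. Any vector indexed by a multiset containing a negative lag is zero.

Let $\tau_p$ be the Taylor coefficients of $\tanh$, which are non-zero for odd $p$, and let $\odot$ be the entrywise product. Set $Z_{(0)}=w$, $Z_{\alpha+1}=QG_\alpha$, and $Z_\alpha=0$ for all other $\alpha$ of age zero. Define

$$G_\alpha=QG_{\alpha-1}+F_\alpha=\sum_{t\ge0}Q^tF_{\alpha-t}. \tag{A.1}$$

The *forcing* is $F_{(0)}=w$, $F_{(j)}=0$ for $j\ge1$, and, for $|\alpha|\ge3$,

$$F_\alpha=\sum_{p\ge3}\tau_p\sum_{\beta_1\sqcup\dots\sqcup\beta_p=\alpha}\rho^{\sum_i\omega(\beta_i)-\omega(\alpha)}\,Z_{\beta_1}\odot\dots\odot Z_{\beta_p}. \tag{A.2}$$

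The inner sum runs over ordered tuples of monomials with multiset union $\alpha$.

**Lemma A.1 (Expansion and counting).**

(i) *Every exponent of $\rho$ in (A.2) is at least $2\,\mathrm{age}(\alpha)$. Equality holds for some splitting in which each part is $(0)$ or has positive age.*

(ii) *$\|G_\alpha\|\le n^C$ and $\|F_\alpha\|\le n^C\rho^{2\,\mathrm{age}(\alpha)}$.*

(iii) *On every input path bounded by a fixed constant, the terms of (5) of degree at most $a$ give the stationary state up to an error $C(\lambda n)^{a+2}$.*

(iv) *The attenuation lies between the depth and twice the depth. As $J\to\infty$, the number of monomials of degree $d$ with attenuation at most $J$ is $(1+o(1))J^d/(2^{(d-1)/2}d!)$.*

*Proof.* (i) Let $\chi(r)$ be $0$ at $r=0$, $1$ for odd $r$, and $2$ for positive even $r$. Then

$$\omega(\alpha)=\sum_{j\ge1}\chi(\#\{i:j_i\ge j\}).$$

The function $\chi$ is subadditive. For each $j\le\mathrm{age}(\alpha)$, the parts contribute $p\ge3$ and $\alpha$ contributes $1$. This gives the inequality.

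For equality, split off the first $2i$ lags as singletons, where $i\ge1$ is least such that the remainder is $(0)$ or has positive age. The formula in (5) gives the exponent $2(j_1+j_3+\dots+j_{2i-1})$. This equals $2j_1$, because $j_{2i-1}=0$ when $i>1$.

(ii) Use induction on the degree, with (i), $\|u\odot v\|\le\|u\|\|v\|$ and the geometric sum in (A.1).

(iii) There are $r_0,r_1>0$, independent of $n$, such that for complex $|\lambda|\le r_1/\|w\|$ the recurrence defines a contraction of the ball of radius $r_0$ in $\ell^\infty(\mathbb Z;\mathbb C^n)$. Its fixed point is bounded and holomorphic in $\lambda$, and it is odd. Cauchy's estimate gives the remainder. Matching monomials, with $\omega(\alpha+1)=\omega(\alpha)+1$, gives (A.1) and (A.2).

(iv) The $d$ gaps $j_1,j_2-j_1,\dots$ are free non-negative integers. In $\omega$, exactly $(d-1)/2$ of them have weight two and the rest have weight one. The count is asymptotic to the volume of the resulting simplex. □

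## B Three random-matrix lemmas

**Truncation.** Call a monomial *young* if its age is at most $K=\lceil\log^2n\rceil$. In Appendices B and C we run the recursion with $F_\alpha$ set to zero unless $\alpha$ is young. Lemma A.1(ii) still holds. By induction on the degree, each $G_\alpha$ changes by at most

$$n^C\rho^{2K}, \tag{B.1}$$

which is smaller than every power of $n$. Linear monomials and those of depth at most $K$ are unaffected.

Fix odd integers $d<\bar d$ and an integer $T\asymp n^{1/d}$. Call a monomial *short* if it has degree at most $\bar d$ and depth at most $K$. For odd $a\le d$, define:

- $U_a$, the span of the $G_\beta$ with $|\beta|<a$ and depth at most $T$;
- $\mathcal F_a$, the $\sigma$-field generated by $w$ and the vectors $QG_\beta$ for these $\beta$;
- $\mathcal A_a$, the set consisting of $(0)$ and the young monomials of degrees $3,\dots,a$ and depth at most $T+1$.

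Then $|\mathcal A_a|\le CKT^{a-1}$, and $F_\alpha$ is $\mathcal F_a$-measurable for $\alpha\in\mathcal A_a$. For $a\ge3$, (A.1) gives

$$U_a\subset QU_a+\mathrm{span}\{F_\alpha:\alpha\in\mathcal A_{a-2}\}. \tag{B.2}$$

### B.1 Revealing the matrix

**Lemma B.1 (Sequential conditioning).** *Apply $Q$ to fewer than $n$ vectors in turn, each a function of $w$ and the earlier images. Let $U$ be their span and $\mathcal F$ the information revealed. Given $\mathcal F$, the matrix $Q$ is uniform among the orthogonal matrices with the observed restriction to $U$. Moreover:*

(i) *One can realize this procedure with independent standard Gaussian vectors $g_0=w,g_1,g_2,\dots$ so that the $i$-th image is a function of $g_0,\dots,g_i$ and lies in $\mathrm{span}(g_1,\dots,g_i)$.*

(ii) *Let $\mathcal Z\supset U+QU$ be an $\mathcal F$-measurable subspace. Given $\mathcal F$, let $O$ be independent of $Q$ and Haar among the orthogonal maps fixing $\mathcal Z$ pointwise. For $\mathcal F$-measurable vectors $y_{it}$, the families $(\sum_tQ^ty_{it})_i$ and $(\sum_tQ^tOy_{it})_i$ have the same law up to a common rotation.*

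*Proof.* The first claim follows by induction from the invariance of Haar measure. For (i), orthonormalize the queries, replacing a linearly dependent one by a new direction. Each new image is then uniform on the sphere orthogonal to the previous images. It can therefore be generated by Gram–Schmidt from a fresh Gaussian vector. For (ii), $O^\top QO$ has the conditional law of $Q$, and $\sum_t(O^\top QO)^ty_{it}=O^\top\sum_tQ^tOy_{it}$. □

### B.2 Independence of the forcing

Reveal $QG_\beta$ first for the short monomials, and then for the remaining ones of degree below $d$ and depth at most $T$. Within each group, proceed by degree and then by age. Every query is then computable from earlier images. Let $g_0,\dots,g_m$ be the Gaussian vectors of Lemma B.1(i), where $m=o(n)$.

**Lemma B.2 (Forcing vectors).** *Whp the following implications hold.*

(i) *Let $a\le d$. If the vectors $G_\beta$ defining $U_a$ are well conditioned, then for all $z$,*

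$$\mathrm{dist}\Big(\sum_{\alpha\in\mathcal A_a}z_\alpha F_\alpha,\ QU_a\Big)\ge n^{-C}\max_\alpha|z_\alpha|\,\rho^{2\,\mathrm{age}(\alpha)}. \tag{B.3}$$

(ii) *Fix $\alpha$ of degree $\bar d$. Let $H$ be the span of $g_0,\dots,g_m$, the $F_\beta$ with $\beta\in\mathcal A_d$, and the $F_\beta$ with $\beta\ne\alpha$ short of degree $\bar d$. If $w,Qw,\dots,Q^Kw$ are well conditioned, then $\mathrm{dist}(F_\alpha,H)\ge n^{-C}$.*

*Idea.* Each forcing vector is a polynomial evaluated entrywise on the $g_i$. The polynomial is random, but it lies in a deterministic space of dimension $o(n)$, on which evaluation is injective.

*Proof.* Each $Z_\beta$ that occurs equals $\xi_\beta(g)$ for a random linear form $\xi_\beta$. If $\beta$ is short, this form involves only the first $K^C$ variables. If $\beta$ has degree $b<d$, it involves only the first $K^CT^b$, and only the first $K^CT^{b-1}$ when $\beta$ is young.

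Every product in (A.2) has a factor of the same age as $\alpha$. Hence all forcing vectors in the statement, and all linear combinations of the $g_i$, are entrywise evaluations $f(g)$ of polynomials in a deterministic space $\mathcal P$. This space has degree at most $\bar d$ and dimension at most $K^CT^{d-1}=o(n)$.

We use the following theorem of Oliveira (2016). Suppose a random vector $X\in\mathbb R^p$ satisfies $(\mathbb E\langle u,X\rangle^4)^{1/2}\le\mathsf h\,\mathbb E\langle u,X\rangle^2$ for all $u$. Then, with probability at least $1-\delta$, the second-moment matrix of $n$ independent copies dominates

$$\Big(1-C\mathsf h\sqrt{(p+2\log(2/\delta))/n}\Big)\,\mathbb EXX^\top.$$

Gaussian hypercontractivity gives $\mathsf h=3^{\bar d}$ on $\mathcal P$. So whp $\|f(g)\|^2\ge\frac n2\|f\|_{L^2}^2$ for all $f\in\mathcal P$. Write $|f|$ for the Euclidean norm of the coefficients. Expansion in Hermite polynomials gives $|f|\le n^C\|f\|_{L^2}$, and therefore

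$$|f|\le n^C\|f(g)\|\qquad\text{for all }f\in\mathcal P. \tag{B.4}$$

Whp all $\|g_i\|\le n$. Linear forms are then well conditioned whenever their values $\xi(g)$ are.

(i) The forms $\xi_{\beta+1}$, for the $\beta$ defining $U_a$, are well conditioned and do not involve the variable $g_0$. They remain well conditioned when $\xi_{(0)}=g_0$ is added. The linear map $\Xi$ that collects all these forms thus has a right inverse $\Xi^+$ of norm at most $n^C$.

For $u\in U_a$, formula (A.2) writes $\sum z_\alpha F_\alpha-Qu=f(g)$ with $f=\tilde f\circ\Xi\in\mathcal P$. Since $\tilde f=f\circ\Xi^+$, we have $|\tilde f|\le n^C|f|$. A product of variables in $\tilde f$ determines $\alpha$ as the union of its indices, so different $\alpha$ cannot cancel. By Lemma A.1(i), $\tilde f$ has a coefficient of size at least $c|z_\alpha|\rho^{2\,\mathrm{age}(\alpha)}$. For $\alpha=(0)$ this is the coefficient of $\xi_{(0)}$. Now apply (B.4).

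(ii) Write $F_\alpha-y=f(g)$ for $y\in H$. The homogeneous part of $f$ of degree $\bar d$ comes only from splitting short monomials of degree $\bar d$ into singletons. It is a polynomial in $\xi_{(0)},\dots,\xi_{(K)}$, and its coefficient on $\prod_{j\in\alpha}\xi_{(j)}$ is a non-zero constant. The same substitution gives $|f|\ge n^{-C}$, and (B.4) concludes. □

### B.3 Krylov maps on shift-invariant spaces

Let $\Theta(f_0,\dots,f_T)=(f_1,\dots,f_T,0)$ be the backward shift on $(\mathbb R^r)^{T+1}$.

**Lemma B.3 (Singular values).** *Fix $\varepsilon_0>0$. Let $Q$ be a deterministic orthogonal matrix and $P$ an orthogonal projection on $\mathbb R^n$ with*

$$T\,(1+\operatorname{corank}P)+\sum_{t=1}^T|\operatorname{tr}Q^t|\le n^{1-\varepsilon_0}.$$

*Let $\mathcal V$ be a $\Theta$-invariant subspace of dimension $N\le n\log^3n$, and let $\Gamma\in\mathbb R^{n\times r}$ have iid $\mathcal N(0,1/n)$ entries. Define*

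$$\Psi:\mathcal V\to\operatorname{range}P,\qquad \Psi f=P\sum_{t=0}^TQ^t\Gamma f_t.$$

*Whp, uniformly in these data, all $\min(N,\operatorname{rank}P)$ singular values of $\Psi$ lie between $|1-\sqrt{N/n}|-o(1)$ and $1+\sqrt{N/n}+o(1)$.*

*Idea.* The shift is nilpotent on $\mathcal V$, so its powers have trace zero. This makes $\mathbb E\Psi\Psi^\top$ exactly scalar, whatever the shape of $\mathcal V$.

*Proof.* We have

$$\mathbb E\langle\Psi f,\Psi f'\rangle=\frac1n\sum_{t,t'}\operatorname{tr}(PQ^{t'-t})\langle f_t,f'_{t'}\rangle,$$

so the hypothesis gives $\|\mathbb E\Psi^\top\Psi-I\|=o(1)$. For an orthonormal basis $(f^i)$ of $\mathcal V$ and $s\ge1$,

$$\sum_{i,t}\langle f^i_{t+s},f^i_t\rangle=\operatorname{tr}\big((\Theta|_{\mathcal V})^s\big)=0.$$

Consequently

$$\mathbb E\Psi\Psi^\top=\frac1n\sum_{i,t,t'}\langle f^i_t,f^i_{t'}\rangle\,PQ^{t-t'}P=\frac NnP.$$

Also $\|\Psi\|_F^2\le(T+1)\|\Gamma\|_F^2$ for every $\Gamma$. The covariance matrix of the entries of $\Psi$ therefore has norm at most $(T+1)/n$.

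We apply Theorem 2.1 of Bandeira et al. (2023). Let $X=A_0+\sum\zeta_iA_i$ be self-adjoint of size $p$, with iid standard Gaussian $\zeta_i$. Let $X_{\rm free}=A_0\otimes1+\sum A_i\otimes s_i$ with free semicircular $s_i$. Put $\sigma^2=\|\sum_{i\ge1} A_i^2\|$ and $\upsilon^2=\|\mathrm{Cov}X\|$. Then, with probability at least $1-e^{-t^2}$, the spectrum of $X$ lies within $C(\sqrt{\upsilon\sigma}\log^{3/4}p+\upsilon t)$ of the spectrum of $X_{\rm free}$.

Take

$$X=\begin{pmatrix}I&\Psi^\top\\ \Psi&-I\end{pmatrix},\qquad t=\log n,$$

for which this distance is $o(1)$. The positive spectrum of $X$ is that of $(I+\Psi^\top\Psi)^{1/2}$, and the negative spectrum is that of $-(I+\Psi\Psi^\top)^{1/2}$. The same holds in the free model. It remains to bound $\Psi_{\rm free}$, which we do by the standard Fock-space argument.

Write $\Psi=\sum\zeta_iB_i$ and $s_i=l_i+l_i^*$, with creation operators satisfying $l_i^*l_j=\delta_{ij}$. Then $\Psi_{\rm free}=Y+Y'$, where $Y=\sum B_i\otimes l_i$ and $Y'=\sum B_i\otimes l_i^*$. We have $Y^*Y=\mathbb E\Psi^\top\Psi\otimes1$ and $Y'Y'^*=\mathbb E\Psi\Psi^\top\otimes1$. By the triangle inequality, $\Psi_{\rm free}$ has norm at most $1+\sqrt{N/n}+o(1)$ and is bounded below by $1-\sqrt{N/n}-o(1)$. Likewise its adjoint is bounded below by $\sqrt{N/n}-1-o(1)$. □

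## C Proof of Proposition 2

### C.1 One degree at a time

**Lemma C.1.** *Let $d\ge3$ and $a\le d$. Let $\mathcal M$ be a deterministic set of monomials of degree $a$ and depth at most $T$ that contains $\alpha-1$ whenever it contains an $\alpha$ of positive age. Suppose that $|\mathcal M|/n$ stays away from $1$. Whp:*

(i) *If $|\mathcal M|<n$, the $G_\alpha$ with $\alpha\in\mathcal M$, together with the vectors defining $U_a$, are well conditioned.*

(ii) *If $|\mathcal M|>n$, at most $CKT^{a-2}$ of the $n$ singular values of $[G_\alpha]_{\alpha\in\mathcal M}$ are below $n^{-C}$.*

*Proof.* We use induction on $a$. There are $o(n)$ monomials of degree below $a$ and depth at most $T$. Part (i) at degree $a-2$ therefore shows that the vectors defining $U_a$ are well conditioned, so (B.3) holds whp. For $a=1$ there are no such vectors.

Put $\mathcal Z=U_a+QU_a$, and let $P$ project onto the orthogonal complement of $\sum_{t=0}^TQ^t\mathcal Z$. By (A.1), this sum lies in the span of the $Q^tF_\beta$ with $\beta\in\mathcal A_{a-2}$ and $t\le2T+1$. Hence $\operatorname{corank}P\le CKT^{a-2}$. For $a=1$ we have $P=I$.

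Condition on $\mathcal F_a$. For $\alpha\in\mathcal M$, write the component of $F_\alpha$ in $\mathcal Z^\perp$ as $Bb_\alpha$, where $B$ is an orthonormal frame in $\mathcal Z^\perp$ with $r\le CKT^{a-1}$ columns. Then

$$PG_\alpha=P\sum_{t=0}^TQ^tB\,b_{\alpha-t}. \tag{C.1}$$

Let $\mathbf b^\alpha=(b_{\alpha-t})_{0\le t\le T}$. Since $\Theta\mathbf b^\alpha=\mathbf b^{\alpha-1}$, the span $\mathcal V$ of these sequences is $\Theta$-invariant.

The sequences are well conditioned. Indeed, entry $t$ of $\sum z_\alpha\mathbf b^\alpha$ has norm $\mathrm{dist}(\sum_\beta z_{\beta+t}F_\beta,\mathcal Z)$. By (B.2) and (B.3), this is at least $n^{-C}|z_{\beta+t}|$ for every $\beta$ of age zero. Each $\alpha\in\mathcal M$ is of the form $\beta+t$. In particular $\dim\mathcal V=|\mathcal M|$.

By Lemma B.1(ii), the singular values of the matrix with columns (C.1) keep their law when $B$ is replaced by a uniform frame of $\mathcal Z^\perp$ independent of $Q$. Such a frame is

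$$P_{\mathcal Z^\perp}\Gamma(I+E),\qquad I+E=(\Gamma^\top P_{\mathcal Z^\perp}\Gamma)^{-1/2}.$$

The usual bounds on Gaussian singular values give $\|E\|\le n^{-c}$ whp. The factor $P_{\mathcal Z^\perp}$ may be dropped, because $PQ^t$ vanishes on $\mathcal Z$.

For Haar $Q$ and $4t\le n$ one has $\mathbb E(\operatorname{tr}Q^t)^2\le t+1$ (Diaconis & Evans, 2001). Since $T\le Cn^{1/3}$ and $T\operatorname{corank}P\le CKn^{1-1/d}$, the hypothesis of Lemma B.3 holds whp. Apply that lemma first to the whole space $(\mathbb R^r)^{T+1}$, whose dimension is at most $CKn$. The resulting map has norm at most $C\sqrt K$, so dropping $E$ changes it by $o(1)$.

Now apply the lemma to $\mathcal V$. Together with the conditioning of the $\mathbf b^\alpha$, it shows that all $\min(|\mathcal M|,\operatorname{rank}P)$ singular values of $[PG_\alpha]_{\alpha\in\mathcal M}$ are at least $n^{-C}$. This gives (ii).

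For (i), consider a linear combination of the whole family. Applying $P$, which vanishes on $U_a$, bounds its coefficients of degree $a$. Subtracting these terms and using the induction hypothesis bounds the others. □

### C.2 Proof of part (a)

*Idea.* Apart from a subspace of dimension $o(n)$, the vectors to be cancelled lie in a uniformly random subspace of dimension below $n$. Their conditioning is needed only to undo the truncation.

*Proof.* Take $T=\lceil\Lambda J\rceil$ and $\bar d=|\alpha|$. Let $\mathcal I$ be the set of monomials in the first two conditions of part (a). The vectors $w,\dots,Q^Kw$ are well conditioned whp, by Lemma C.1 with $d=3$ and $a=1$. Lemma B.2(ii) then gives $\mathrm{dist}(F_\alpha,H)\ge n^{-C}$, where $\dim H=o(n)$.

Continue the procedure of Appendix B.2 with the monomials of degree $d$ in $\mathcal I$, in order of age. By Lemma A.1(iv), this uses at most $(1-\varepsilon/2)n$ further Gaussian vectors. They are independent of $H$ and $F_\alpha$. Let $H'$ be the sum of $H$ and their span. Then $H'^\perp$ is a uniform subspace of $H^\perp$ of dimension at least $\varepsilon n/3$. Hence $\mathrm{dist}(F_\alpha,H')\ge n^{-C}$ whp.

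By (A.1), $H'$ contains $G_\alpha-F_\alpha$, every $G_\beta$ with $\beta\in\mathcal I$, and every short $G_\beta$ of degree $\bar d$ with $\beta\ne\alpha$. Choose $v\perp H'$ with $\langle v,F_\alpha\rangle=1$ and $\|v\|\le n^C$. This vector satisfies all three conditions exactly in the truncated system.

For $d=1$, the truncation affects none of the vectors involved. For $d\ge3$, Lemma C.1(i) and (B.1) show that the untruncated $G_\beta$ with $\beta\in\mathcal I$ are well conditioned. Their inner products with $v$ are at most $n^C\rho^{2K}$. Projecting $v$ onto their orthogonal complement therefore moves it by at most $n^C\rho^{2K}$, and the projected vector satisfies all three conditions. □

### C.3 Proof of part (b) for $d=1$

*Proof.* Let $q_t=\phi_t(Q)w/\|w\|$, for $t<n$, be the Gram–Schmidt basis of $w,Qw,\dots$. The polynomials obey the Szegő recursion

$$\phi_{t+1}(z)=\frac{z\phi_t(z)-a_tz^t\phi_t(1/z)}{\sqrt{1-a_t^2}},\qquad t\le n-2.$$

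Here $a_t$ is the inner product of $Qq_t$ with a unit vector in $\mathrm{span}(q_0,\dots,q_t)$ orthogonal to $Qq_0,\dots,Qq_{t-1}$. By Lemma B.1, it is distributed as one coordinate of a uniform point on the sphere of $\mathbb R^{n-t}$, as in Killip & Nenciu (2004). Hence

$$\mathbb E\log\frac{1+|a_t|}{1-|a_t|}\le\frac C{\sqrt{n-t}}.$$

The absolute coefficients of each $\phi_t$ sum to at most $\prod_s\sqrt{(1+|a_s|)/(1-|a_s|)}$. By Markov's inequality this is at most $\exp(n^{3/5})$ whp. Every unit vector $u$ has $|\langle u,q_t\rangle|\ge n^{-1/2}$ for some $t$. It follows that $|\langle u,Q^jw\rangle|\ge\exp(-n^{2/3})$ for some $j<n$. □

### C.4 Proof of part (b) for $d\ge3$

*Idea.* Lemma C.1 covers all but a few directions. We hold some forcing vectors in reserve and rotate them at random to cover the rest. The rotation must fix a subspace $\mathcal Y$, so we first show that no uncovered direction stays in $\mathcal Y$ for three consecutive steps.

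*Proof.* Write $U=U_d$. Its defining vectors are well conditioned, and (B.3) holds, whp.

*Step 1: most directions.* Let $N_0=\lceil CKT^{d-2}\rceil$ be the bound in Lemma C.1(ii). Choose a set $\mathcal S$ of $2N_0$ monomials of degree $d$, age zero and attenuation at most $T-2$. This is possible because there are at least $cT^{d-1}$ such monomials.

Let $\mathcal M$ consist of the monomials of degree $d$ in $\mathcal J$ that are not shifts of members of $\mathcal S$. Since $N_0T=o(n)$, we have $|\mathcal M|/n\to(1+\varepsilon)^d$. Let $\mathcal B$ be the span of the left singular vectors of $[G_\alpha]_{\alpha\in\mathcal M}$ with singular value below $n^{-C}$. By Lemma C.1(ii), whp $\dim\mathcal B\le N_0$. Moreover,

$$\mathrm{dist}(u,\mathcal B)\le n^C\max_{\alpha\in\mathcal M}|\langle u,G_\alpha\rangle|\qquad\text{for all }u. \tag{C.2}$$

*Step 2: leaving the fixed subspace.* Put

$$\mathcal Y=QU+\mathrm{span}\{F_\alpha:\alpha\in\mathcal A_d\setminus\mathcal S\}.$$

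This subspace is $\mathcal F_d$-measurable, contains $U$ by (B.2), and has dimension $o(n)$. Given $\mathcal F_d$, the matrix $Q$ sends $\mathcal Y\cap U^\perp$ to a uniform subspace of $(QU)^\perp$. That subspace is whp almost orthogonal to $\mathcal Y$, since both have dimension $o(n)$. Thus

$$\mathrm{dist}(Qy,\mathcal Y)\ge\tfrac12\mathrm{dist}(y,U)\qquad\text{for all }y\in\mathcal Y. \tag{C.3}$$

We claim that every unit vector $u$ satisfies

$$\theta(u):=\max\Big\{\max_{t=0,1,2}\mathrm{dist}(Q^{-t}u,\mathcal Y),\ \max_{\beta\in\mathcal J,\,|\beta|<d}|\langle u,G_\beta\rangle|\Big\}\ge n^{-C}. \tag{C.4}$$

Write $\theta=\theta(u)$. By (C.3), both $Q^{-1}u$ and $Q^{-2}u$ lie within $5\theta$ of $U$. So $Q^{-1}u$ lies within $5\theta$ of both $U$ and $QU$. Let $\sum z_\beta G_\beta$ be its projection on $U$, where $\|z\|\le n^C$.

By (A.1), $\sum z_\beta F_\beta$ lies within $10\theta$ of $QU$. Then (B.3) gives $|z_\beta|\rho^{2\,\mathrm{age}(\beta)}\le n^C\theta$ for young $\beta$ of degree at least three. For all other $\beta$ we have $F_{\beta+1}=0$. Lemma A.1(ii) now yields $\|\sum z_\beta F_{\beta+1}\|\le n^C\theta$. Since $QG_\beta=G_{\beta+1}-F_{\beta+1}$,

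$$\Big\|u-\sum z_\beta G_{\beta+1}\Big\|\le n^C\theta.$$

Taking the inner product with $u$ gives $1\le n^C\theta$, which is (C.4).

*Step 3: the reserve.* By Lemma B.1(ii) with $\mathcal Z=\mathcal Y$, we may replace $F_\sigma$ by $OF_\sigma$ in (A.1) for all $\sigma\in\mathcal S$. The objects in (C.2) and (C.4) do not depend on $O$. Each $G_{\sigma+t}$ becomes $Q^tOF_\sigma$ plus a vector that does not depend on $O$. Condition on $Q$ and $w$.

Fix $u$ and $t\le2$ such that $u'=P_{\mathcal Y^\perp}Q^{-t}u$ has norm at least $n^{-C}$. The vector $(\langle u,G_{\sigma+t}\rangle)_{\sigma\in\mathcal S}$ is a translate of $(\langle O^\top u',P_{\mathcal Y^\perp}F_\sigma\rangle)_{\sigma\in\mathcal S}$. Here $O^\top u'$ is uniform on a sphere in $\mathcal Y^\perp$, and the vectors $P_{\mathcal Y^\perp}F_\sigma$ are well conditioned by (B.3). Any $2N_0$ coordinates of a uniform unit vector in $\mathcal Y^\perp$ have joint density at most $n^{N_0}$. Therefore, for every $\eta>0$,

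$$\mathbb P\Big(\max_{\sigma\in\mathcal S}|\langle u,G_{\sigma+t}\rangle|\le\eta\Big)\le(n^C\eta)^{2N_0}. \tag{C.5}$$

Take a $\rho^K$-net of the unit sphere of $\mathcal B$ with at most $(3\rho^{-K})^{N_0}$ points. Suppose that some unit vector has all its inner products with the $G_\beta$, $\beta\in\mathcal J$, at most $\rho^K$ in absolute value. By (C.2), some net point $u$ then has all of them at most $n^C\rho^K$. This is smaller than every power of $n$, so (C.4) supplies a $t\le2$ for which (C.5) applies to $u$. The choice of $t$ does not depend on $O$. By a union bound, the probability of this event is at most

$$(3\rho^{-K})^{N_0}(n^C\rho^K)^{2N_0}\longrightarrow0.$$

Undoing the truncation by (B.1) leaves the lower bound $\frac12\rho^K$, which exceeds $\exp(-J^{2/3})$. □

## D Proof of Theorem 1

### D.1 Two bounds on the noise

For a stationary sequence $Y_t$, let $\sigma(Y)^2$ denote its long-run variance. The map $\sigma$ is a seminorm.

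**Lemma D.1 (Upper bounds).**

(i) *Let $Y_t$ be a stationary function of $(e_s)_{s\le t+1}$ with $|Y_t|\le\eta$, where $\eta\ge\lambda^C$. Suppose that changing $e_{t-j}$ changes $Y_t$ by at most $\lambda^{-C}\rho^j$. Then*

$$\Big\|\sum_{t=1}^L(Y_t-\mathbb EY_t)\Big\|_{L^2}\le C\ell\eta\sqrt L.$$

(ii) *Let $\|v\|\le\lambda^{-C}$ and $\eta\ge\lambda^C$. Suppose that $|\langle v,h_t\rangle|\le\eta$ on all input paths obeying the bound of the two classes. Then in either class, for every $L$,*

$$\|(\hat M-M)v\|_{L^2}\le\frac{C\ell\eta}{\sqrt L},\qquad \|\gamma(\hat W-\bar W)v-(\hat M-M)v\|_{L^2}\le\frac{\lambda^{2-o(1)}\eta}{\sqrt L}.$$

*Proof.* (i) This is the projection argument of Wu (2005). Split $Y_t-\mathbb EY_t$ into the martingale increments attached to the $e_{t-j}$. The $j$-th increment is at most $\min(2\eta,\lambda^{-C}\rho^j)$, and for fixed $j$ the increments are orthogonal in $t$. Sum over $j$.

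(ii) The recurrence contracts by $\rho$, so (i) applies to the sample moments. The state started from zero is the stationary state of the input padded with zeros. It obeys the same uniform bounds and approaches the stationary state at rate $\rho^t$. The initialization therefore changes each sum by at most $C\ell$ times the bound on its terms. This proves the first inequality.

The normal equations give

$$(\hat W-\bar W)(\hat\Sigma+\gamma I)=(\hat M-M)-\bar W(\hat\Sigma-\Sigma). \tag{D.1}$$

Both $\|h_t\|$ and $\|\bar W\|$ are at most $\lambda^{1-o(1)}$. By (i), $\|\hat W-\bar W\|_{L^2}\le\lambda^{1-o(1)}/\sqrt L$ and $\|\bar W(\hat\Sigma-\Sigma)v\|_{L^2}\le\lambda^{2-o(1)}\eta/\sqrt L$. Also $\|\hat\Sigma v\|\le\lambda^{1-o(1)}\eta$. Multiplying (D.1) by $v$ gives the second inequality. □

**Lemma D.2 (Lower bound).** *Let $p_t=\sum z_\alpha x_t^\alpha$ have degree at most $2k-1$ and depth at most $T$, where $T\ge1$. Under Assumptions 2 and 3, in the first class, $\sigma(x_{t+1}p_t)\ge cT^{-k}\|z\|$.*

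*Proof.* Let $k\ge2$. The monomials $x_{t+1}x_t^\alpha$ are distinct for distinct pairs $(t,\alpha)$. So $\Pi=\sum_{t=1}^Lx_{t+1}p_t$ has coefficient norm $\sqrt L\|z\|$ as a polynomial in $x$.

View each homogeneous part as a symmetric tensor. Substituting $x=\vartheta*e$ convolves each of its indices with the filter. This operation is bounded below, because the spectral density is positive. As a polynomial in $e$, therefore, $\Pi$ has coefficient norm at least $c\sqrt L\|z\|$ and no constant term. Each of its monomials has degree at most $2k$ and involves a window of $O(T)$ times.

By Assumption 3, the innovation law has orthonormal polynomials up to degree $2k$. Expand $\Pi-\mathbb E\Pi$ in their products, with coefficient vector $b$, so that $\mathrm{Var}\,\Pi=\|b\|^2$. These products obey the same bounds on degree and window. The matrix taking $b$ to the non-constant monomial coefficients has bounded entries, $O(1)$ non-zero entries per column and $O(T^{2k})$ per row. Its norm is thus $O(T^k)$, which proves the claim.

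Let $k=1$. Up to edge terms, $\Pi$ is a Toeplitz quadratic form in $e$ with symbol $\varphi=|\hat\vartheta|^2A$, where $\hat\vartheta$ is the transfer function and $A(\theta)=\sum_jz_{(j)}\cos((j+1)\theta)$. The products $e_se_t$ with $s<t$ are uncorrelated with each other and with all squares. Hence $\sigma\ge c\|\varphi-\bar\varphi\|_{L^2}$, where $\bar\varphi$ is the mean of $\varphi$. Since $A$ has mean zero,

$$\int(\varphi-\bar\varphi)A=\int|\hat\vartheta|^2A^2\ge c\|A\|_{L^2}^2.$$

The Cauchy–Schwarz inequality finishes the proof. □

### D.2 The exponent

*Idea.* Proposition 2(a) provides one direction with full signal and little noise. Proposition 2(b) shows that no direction has much less noise.

*Proof of Theorem 1.* By passing to subsequences, we may assume that $J_d/\ell\to s_d\in[0,\infty]$ for each odd $d\le D$. Since $J_{d+2}=o(J_d)$, a finite $s_d$ forces $s_{d+2}=0$. Put

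$$\mu=\min\Big\{D,\ \min_{d\le D-2}(d+s_d)\Big\}.$$

Formula (4) says that $L_\star=\lambda^{-2(D-\mu)+o(1)}$. We repeatedly use a consequence of Lemma A.1(ii) and (iv): the terms of (5) of degree $a$ with attenuation above $T$ sum to at most $n^CT^a\lambda^a\rho^T$.

*The signal.* Write $R_y=(\Sigma_y+\gamma I)^{-1}=\gamma^{-1}I+O(\lambda^{2-o(1)})$. Then $\Delta\bar W=(\Delta M-\bar W_2\Delta\Sigma)R_1$. The shared moments and Lemma A.1 give $\|\Delta\Sigma\|\le\lambda^{D+1-o(1)}$, and hence

$$\Delta\bar W^\top=\gamma^{-1}\lambda^D\sum_{|\alpha|=D}c_\alpha\rho^{\omega(\alpha)}G_\alpha+O(\lambda^{D+2-o(1)}). \tag{D.2}$$

*Upper bound on the cost.* Let $d\le D-2$ be the largest odd integer with $s_d>0$, or let $d=1$ if there is none. Then $\mu=\min(d+s_d,d+2)$. Choose $\alpha$ with $c_\alpha\ne0$. If $d>1$, choose $\Lambda$ with $\Lambda s_d>d+2$. Let $v$ be the vector of Proposition 2(a).

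Only finitely many witnesses are non-zero, so (D.2) gives $|\Delta\bar Wv|\ge c\lambda^D$. The contributions to $\langle v,h_t\rangle$ are bounded as follows, up to factors $\lambda^{-o(1)}$:

- degrees below $d$ contribute at most $\lambda^{d+3}$;
- degree $d$ contributes at most $\lambda^d\rho^{(1-\varepsilon)J_d}$;
- higher degrees contribute at most $\lambda^{d+2}$.

Thus $|\langle v,h_t\rangle|\le\lambda^{\mu_\varepsilon-o(1)}$, where $\mu_\varepsilon=\min(d+(1-\varepsilon)s_d,d+2)$. By Lemma D.1(ii), for both classes and every $L$,

$$\|(\hat W-\bar W_y)v\|_{L^2}\le\lambda^{\mu_\varepsilon-o(1)}/\sqrt L. \tag{D.3}$$

Letting $L\to\infty$ gives $v^\top V_yv\le\lambda^{2\mu_\varepsilon-o(1)}$, so $S\ge\lambda^{2(D-\mu_\varepsilon)+o(1)}$. Since $\mu_\varepsilon\to\mu$ as $\varepsilon\to0$, this is the upper bound in (a). For (b), threshold $\hat Wv$ midway between $\bar W_1v$ and $\bar W_2v$, and apply Chebyshev's inequality to (D.3) with $\varepsilon$ small enough.

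*Lower bound on the cost.* There is nothing to prove if $\mu=D$. Otherwise let $d\le D-2$ be the largest odd integer with $d+s_d=\mu$. Then $s_d<2$, since otherwise $d+2$ would also attain the minimum. Choose $\varepsilon$ with $(1+\varepsilon)s_d<2$, and put $\mu'=d+(1+\varepsilon)s_d<d+2$.

For a unit vector $u$, let $p_t$ be the part of $\langle u,h_t\rangle$ of degree at most $d$ and depth at most $(d+2)\ell$. The remainder is at most $\lambda^{d+2-o(1)}$. Let $\nu$ be the largest absolute coefficient of $p_t$.

In Proposition 2(b) we have $T+2\le2\ell$ eventually. A monomial $\beta\in\mathcal J$ of degree below $d$ therefore satisfies

$$\lambda^{|\beta|}\rho^{\omega(\beta)}\ge\lambda^{d-2}\rho^{2T+2}\ge\lambda^d\rho^T.$$

Those of degree $d$ obey the same final bound. Since $\exp(-J_d^{2/3})=\lambda^{o(1)}$, the proposition gives $\nu\ge\lambda^{\mu'+o(1)}$, uniformly in $u$.

Now $|\langle u,h_t\rangle|\le\lambda^{-o(1)}\nu$ and $|\bar W_1h_t|\le\lambda^{2-o(1)}$. Lemmas D.2 and D.1(i) give, in the first class,

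$$\sigma\big((x_{t+1}-\bar W_1h_t)\langle u,h_t\rangle\big)\ge c\ell^{-k}\nu-\lambda^{d+2-o(1)}-\lambda^{2-o(1)}\nu\ge\lambda^{\mu'+o(1)}.$$

By (D.1), $v^\top V_1v=\sigma\big((x_{t+1}-\bar W_1h_t)\langle R_1v,h_t\rangle\big)^2$ for every $v$. Hence $V_1\succeq\lambda^{2\mu'+o(1)}I$. Together with $\|\Delta\bar W\|\le\lambda^{D-o(1)}$ from (D.2), this gives $S\le\lambda^{2(D-\mu')-o(1)}$. Letting $\varepsilon\to0$ proves (4).

Finally, $\mu=D$ exactly when $s_{D-2}\ge2$. By (3), this is the stated condition on $n/n_{2k-1}$. □

## E Proof of Theorem 3

*Idea.* At this width, linear functionals of the readout reproduce the fluctuations of chosen sample moments. We construct many asymptotically independent sample moments whose variances differ between the classes.

*Proof.* As before, pass to a subsequence on which the limits $s_a$ exist. The hypothesis says that $s_d>2$.

*Step 1: recovering sample moments.* Fix $\alpha$ of degree $d+2$. Apply Proposition 2(a) with a parameter $\varepsilon'$ such that $(1-\varepsilon')s_d>2$, and with $\Lambda s_d>d+2$. Divide the resulting vector by $\lambda^{d+2}\rho^{\omega(\alpha)}$. On all input paths obeying the bound of the classes, the tail bounds of Appendix D.2 give

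$$|\langle v,h_t\rangle-x_t^\alpha|\le n^C\rho^K+\lambda^c\le\ell^{-2},$$

where the last step uses $n\ge\ell$. If $d\ge3$, then $s_{d-2}=\infty$, so the same holds for $\alpha$ of degree $d$.

Let $p_t$ be a fixed linear combination of such monomials, and let $v$ be the matching combination of vectors. Apply Lemma D.1(ii) with $\eta=C$, and Lemma D.1(i) to $x_{t+1}(\langle v,h_t\rangle-p_t)$ with $\eta=C\ell^{-2}$. Padding the input with zeros affects only boundedly many of the $p_t$. In class $y$ we obtain

$$\gamma\sqrt L\,(\hat W-\bar W_y)v=\frac1{\sqrt L}\sum_t\big(x_{t+1}p_t-\mathbb E_y[x_{t+1}p_t]\big)+o_P(1). \tag{E.1}$$

*Step 2: statistics with different variances.* Take $\alpha$ of degree $D$ with $c_\alpha\ne0$. Split the $2k+2$ factors of $x_{t+1}x_t^\alpha$ into products $\psi'$ and $\psi''$ of degrees $d+2$ and $2k-d$. The second degree is $d+2$ for even $k$ and $d\ge3$ for odd $k$. After a shift in time, Step 1 therefore covers both.

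Both degrees are at most $2k$, so the means of $\psi'$ and $\psi''$ agree between the classes. Their covariance must then differ. Hence one of $\psi'$, $\psi''$ and $\psi'+\psi''$ has different variances in the two classes. Call it $\psi_t$, shifted to depend on $x_{\le t}$.

Its spectral densities $f_1$ and $f_2$ differ, and the common spectral density $f_x$ of the input is positive. There is therefore a finite real filter $b$ with coefficient sum zero such that $\int f_x(f_1-f_2)|\hat b|^2\ne0$. Indeed, $|\hat b|^2$ can be $|1-e^{i\theta}|^2$ times any non-negative even trigonometric polynomial. The sequence $\phi=b*\psi$ is centred in both classes, and by Parseval's identity the numbers

$$\kappa_y=\sum_s\mathbb E_y[x_0x_s]\,\mathbb E_y[\phi_0\phi_s]$$

differ. Label the classes so that $\kappa_1<\kappa_2$.

Fix an integer $q$ and an integer $r$ much larger than the dependence range of $(x,\phi)$. Consider the centred sequences $x_{t+1}\phi_{t-ir}$ for $i=1,\dots,q$. The moment $\mathbb E[x_1\phi_{-ir}x_{s+1}\phi_{s-jr}]$ vanishes unless each factor is within the dependence range of another. This forces $i=j$ and pairs the two $x$ factors, and the moment then factorizes. The long-run covariance of the $q$ sequences is thus $\kappa_yI_q$.

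*Step 3: the rule.* Let $v_i$ correspond to $p_t=\phi_{t-ir}$ in Step 1. Choose the first class when

$$\frac{\gamma^2L}{q}\sum_{i=1}^q\big((\hat W-\bar W_1)v_i\big)^2\le\bar\kappa:=\frac{\kappa_1+\kappa_2}2.$$

By (E.1) and the central limit theorem for finitely dependent sequences, the error in the first class tends to $\mathbb P(\kappa_1\chi^2_q/q>\bar\kappa)$.

In the second class, an error means that a vector converging in law to $\mathcal N(0,\kappa_2I_q)$ falls in a ball of radius $\sqrt{q\bar\kappa}$. The centre of this ball does not depend on the test sequence. Weak convergence to a law with a density is uniform over convex sets (Ranga Rao, 1962). The Gaussian measure of a ball is largest when the ball is centred (Anderson, 1955). This error is therefore at most $\mathbb P(\kappa_2\chi_q^2/q\le\bar\kappa)+o(1)$. Both probabilities are below $\varepsilon$ for a large fixed $q$. □
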